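# Sharp Weak Decoupling Duality and One-Shot Quantum Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayden and Winter determined the rate at which quantum states can be identified through a memoryless channel with vanishing error. We prove a version of their theorem for a single use of any finite-dimensional channel, at any error. Identification codes of dimension about $q^2$ can be converted to and from codes that transmit a $q$-dimensional system using about $\log q$ ebits, with a receiver who may abort. Each conversion changes the errors by at most $\eta$, and the numbers of qubits and ebits by $O(\log 1/\eta)$, independently of all dimensions. For $n$ uses of a channel, amortized quantum identification then has the same second-order expansion as entanglement-assisted communication, provided the false acceptance probability tends to zero no faster than $1/n$. For fixed errors we bound the second-order term on both sides, and determine it for the qubit erasure channel. We also find the optimal constants in weak decoupling duality and settle the role of its eigenvalue condition. A forgetful space need not be an identification code, but a $\delta$-forgetful space of dimension $d$ contains a code of each dimension $K\le d$ with error $O(\sqrt\delta+K/d)$. Both terms have the optimal order.

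## I. Introduction

A quantum channel $\mathcal N$ from $A$ to $B$ can be dilated to an isometry from $A$ into $B\otimes E$. Much of quantum Shannon theory deduces what the receiver $B$ can do from what the environment $E$ fails to learn. Error correction requires that $E$ learn nothing, even about inputs entangled with a reference. Hayden and Winter [1] studied the weaker requirement that $E$ be *forgetful*, that is, unable to tell any two input states apart. Their *weak decoupling duality* says that this is equivalent to the approximate preservation on $B$ of distances between pure states.

The associated task is Winter's *quantum identification* [2]. Alice encodes a state $\psi$ of a space $S$ by a channel $\mathcal E$. Bob has a state $\varphi$ in mind and applies a test $D_\varphi$. They have an *$\epsilon$-quantum-ID code* if, for all pure $\varphi$ and $\psi$,
$$
\bigl|\operatorname{tr}[\mathcal N\mathcal E(\psi)D_\varphi]-|\langle\varphi|\psi\rangle|^2\bigr|\le\epsilon. \tag{1}
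$$
The main theorem of [1] gives the best rate $\frac1n\log|S|$ for $\mathcal N^{\otimes n}$, as $n\to\infty$ and then $\epsilon\to0$. It is the regularization of
$$
\sup\{I(R:B)\ :\ I(R\rangle B)>0\}, \tag{2}
$$
where $R$ purifies the input. If noiseless qubits may be added at a charge of two identified qubits each, the resulting *amortized* rate is the entanglement-assisted classical capacity $C_E(\mathcal N)$ [3].

Hayden and Penington [4] later explained this equality by an asymptotic resource identity: one ebit and two "zero-bits" make a qubit. Singh [5] showed that $C_E$ is a strong converse bound even for the identification of classical messages. These results determine the leading term for memoryless channels.

We show that the capacity theorem rests on an equivalence between individual codes (Theorem 9). Consider transmitting $\log q$ qubits with the help of $\log t$ ebits, where Bob may abort after inspecting the channel output. If $t$ is a little smaller than $q$, such a code yields a quantum-ID code of dimension nearly $q^2$. Conversely, a quantum-ID code of dimension $qt$ yields such a code whenever $t$ is a little larger than $q$. In both directions, undetected error corresponds to missed identification, and aborting corresponds to false identification. No tensor product structure is assumed, and the losses do not depend on any dimension.

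The amortized formula therefore extends to arbitrary sequences of channels, with maximally entangled states as the assistance. For memoryless channels we obtain what are, to our knowledge, the first second-order rates for quantum identification (Theorem 13). They are exact for every channel when the false acceptance probability vanishes slowly, which is the regime that Watanabe [6] treated for classical channels. The upper bounds use the recently established second-order expansion of entanglement-assisted communication [7], [8].

We also complete the duality itself. In [1], forgetfulness yields a quantum-ID code only under a condition on the eigenvalues of the reduced states. Both [1] and the survey [9, Remark 14] raise the problem of removing that condition. It cannot be removed, but it becomes unnecessary after passing to a subspace of constant relative dimension (Theorem 5).

### A. Structure of the paper

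Section II gives the optimal form of weak decoupling duality. Section III relates forgetfulness to identification without an eigenvalue condition. Section IV proves the one-shot capacity theorem, and Section V applies it to memoryless channels. Two auxiliary lemmas are proved in the Appendix.

### B. Notation

All spaces are finite dimensional, $|S|$ is the dimension of $S$, and $\log$ is binary. We write $\varphi=|\varphi\rangle\langle\varphi|$ and denote marginals by superscripts. Identity factors are often omitted. A *test* is an operator $0\le D\le1$. For Hermitian $X$, the positive part is $X_+$, and $\{X>x\}$ is a spectral projector.

By dilating $\mathcal N\circ\mathcal E$, we regard the code space as a subspace $S\subseteq B\otimes E$. Its maximally mixed state is $\Omega$, with purification $|\Psi\rangle^{RBE}=|S|^{-1/2}\sum_i|i\rangle^R|i\rangle^S$.

For the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ we use Uhlmann's theorem and the relations
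$$
1-\sqrt{F(\rho,\sigma)}\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)}, \tag{3}
$$
$$
\sqrt{F(\varphi^B,\psi^B)}=\bigl\|\operatorname{tr}_B|\varphi\rangle\langle\psi|\bigr\|_1, \tag{4}
$$
from [10] and [1, Appendix], respectively. By (3) and Helstrom's theorem, some test distinguishes $\rho$ from $\sigma$ with two error probabilities whose sum is at most $\sqrt{F(\rho,\sigma)}$.

## II. Weak decoupling duality

For $|S|\ge2$, measure the loss of geometry and the leakage to the environment by
$$
\gamma(S)=\max\tfrac12\bigl(\|\varphi-\psi\|_1-\|\varphi^B-\psi^B\|_1\bigr),\qquad
\delta(S)=\max\tfrac12\|\varphi^E-\psi^E\|_1,
$$
with maxima over pure states of $S$. We call $S$ *$\delta$-forgetful* if $\delta(S)\le\delta$. The bounds in [1] are $\delta=O(\gamma^{1/4})$ and $\gamma=O(\sqrt\delta)$. Both exponents can be doubled.

**Theorem 1 (Sharp weak decoupling duality).** *The quantities $\gamma=\gamma(S)$ and $\delta=\delta(S)$ satisfy*
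$$
\frac2\pi\,\gamma\le\delta\le\sqrt{\gamma(2-\gamma)}.
$$
*Both bounds are optimal for every $\gamma\in[0,1]$.*

The upper bound is a form of Englert's relation between visibility and which-way information [11].

*Proof.* A difference of two pure states is a multiple, by a factor in $[0,1]$, of a difference of orthogonal pure states. Both maxima are therefore attained on orthonormal pairs. For such a pair let $X=\operatorname{tr}_B|\varphi\rangle\langle\psi|$, and let $f$ be the maximum of $\|X\|_1$ over all such pairs. By (3) and (4), $\gamma\le f\le\sqrt{\gamma(2-\gamma)}$. It remains to show that
$$
\delta\le f\le\tfrac\pi2\,\delta. \tag{5}
$$
The states $|\chi_\pm\rangle=(|\varphi\rangle\pm e^{i\theta}|\psi\rangle)/\sqrt2$ satisfy
$$
\tfrac12(\chi_+^E-\chi_-^E)=X_\theta:=\tfrac12(e^{-i\theta}X+e^{i\theta}X^\dagger).
$$
Every orthonormal pair arises as such a pair $\chi_\pm$, so $\delta\le f$.

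Next choose a unitary $U$ with $\operatorname{tr}UX=\|X\|_1$, and let $|u_k\rangle$ be an eigenbasis of $U$. For a complex number $z$, the average of $|\mathrm{Re}\,e^{-i\theta}z|$ over $\theta$ is $2|z|/\pi$. Hence
$$
\|X\|_1\le\sum_k|\langle u_k|X|u_k\rangle|
=\frac\pi2\,\mathbb E_\theta\sum_k|\langle u_k|X_\theta|u_k\rangle|\le\frac\pi2\,\delta .
$$

The upper bound is attained by the span of $|0\rangle|e_0\rangle$ and $|1\rangle|e_1\rangle$ with $\langle e_0|e_1\rangle=1-\gamma$. For the lower bound, deliver a qubit intact with probability $1-\gamma$. Otherwise measure it with the POVM formed from $m$ equally spaced equatorial states, and give the outcome to both $B$ and $E$. Both are told which case occurred. Then $\gamma(S)=\gamma$, while
$$
\delta(S)=\gamma\max_\theta\frac1m\sum_{j=1}^m|\cos(\theta-2\pi j/m)|\longrightarrow\frac{2\gamma}\pi\qquad(m\to\infty). \qquad\blacksquare
$$

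## III. Quantum identification

It will be useful to keep the two kinds of error apart.

**Definition 2.** A subspace $S\subseteq B\otimes E$ is an *$(\epsilon_1,\epsilon_2)$-quantum-ID code* if for each pure state $\varphi$ of $S$ there is a test $D_\varphi$ on $B$ such that
$$
\operatorname{tr}\varphi^BD_\varphi\ge1-\epsilon_1,\qquad
\operatorname{tr}\psi^BD_\varphi\le\epsilon_2\quad\text{for all }\psi\perp\varphi\text{ in }S.
$$

The passage from orthogonal states to arbitrary ones costs a square root in [1]. If the tests may be changed, it costs nothing.

**Lemma 3.** *$S$ is an $\epsilon$-quantum-ID code in the sense of (1) if and only if it is an $(\epsilon,\epsilon)$-quantum-ID code.*

*Proof.* Only "if" needs proof. By the minimax theorem, the least error in (1) for a given $\varphi$ is
$$
\max_X\min_D\,(\operatorname{tr}X\varphi-\operatorname{tr}X^BD),
$$
where $X$ ranges over Hermitian operators on $S$ with $\|X\|_1\le1$, and $D$ over tests. Diagonalize $X=\sum_ix_i\xi_i$, with $x_1$ the largest eigenvalue. The test $D_{\xi_1}$ gives
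$$
\operatorname{tr}X^BD_{\xi_1}\ge x_1-\epsilon\sum_i|x_i|\ge\operatorname{tr}X\varphi-\epsilon. \qquad\blacksquare
$$

According to [1], a $\delta$-forgetful space is a code with error $7\delta^{1/8}\sqrt{\lambda/\mu}$ if the nonzero eigenvalues of all the $\varphi^B$ lie in $[\mu,\lambda]$. No bound depending on $\delta$ alone can tend to zero with $\delta$.

**Example 4.** Put $p_0=1/2$ and $p_1=\dots=p_m=1/(2m)$. Let the vectors $|b_{ij}\rangle$, $0\le i,j\le m$, be orthonormal apart from the identifications $|b_{0j}\rangle=|b_{j0}\rangle$. Let $S$ be spanned by the orthonormal states
$$
|\varphi_i\rangle=\sum_j\sqrt{p_j}\,|b_{ij}\rangle^B|j\rangle^E .
$$
Each $\varphi_i^E$ equals $\operatorname{diag}(p)$. The only nonzero cross terms are $\operatorname{tr}_B|\varphi_0\rangle\langle\varphi_j|=|j\rangle\langle0|/(2\sqrt m)$ for $j\ge1$, and their adjoints. It follows that $\delta(S)\le1/(2\sqrt m)$.

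However, $\varphi_0^B$ and $\frac1m\sum_{i\ge1}\varphi_i^B$ both dominate the operator $\frac1{2m}\sum_{j\ge1}|b_{0j}\rangle\langle b_{0j}|$, which has trace $1/2$. So every choice of tests has $\epsilon_1+\epsilon_2\ge1/2$.

On a suitable subspace the obstruction disappears.

**Theorem 5 (Identification and forgetfulness).** *An $\epsilon$-quantum-ID code with $\epsilon\le1/2$ is $2\sqrt{\epsilon(1-\epsilon)}$-forgetful. Conversely, let $S$ be $\delta$-forgetful and $1\le K\le|S|$. Then $S$ has a $K$-dimensional subspace that is an $\epsilon$-quantum-ID code with*
$$
\epsilon=O\bigl(\sqrt\delta+K/|S|\bigr),
$$
*where the implied constant is absolute.*

*Proof.* An $\epsilon$-code has $\gamma\le2\epsilon$, so the first claim follows from Theorem 1. For the second, let $d=|S|$ and assume without loss of generality that $\delta\le1$.

Suppose first that $\delta<1/d$. Let $\sigma=\sum_ip_i\psi_i$ be the spectral decomposition of a state on $S$ orthogonal to $\varphi$. Apply (4) to the purification $\sum_i\sqrt{p_i}|\psi_i\rangle|i\rangle$. The triangle inequality and (5) give
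$$
\sqrt{F(\varphi^B,\sigma^B)}\le\tfrac\pi2\,\delta\sum_i\sqrt{p_i}\le\tfrac\pi2\sqrt\delta .
$$
By the minimax theorem, one test separates $\varphi^B$ from all such $\sigma^B$ with total error at most $\frac\pi2\sqrt\delta$. By Lemma 3, $S$ itself is then a code.

Now let $\delta\ge1/d$. We treat typical states first, then the states of a net, and finally all states of a subspace.

*Typical states.* Let $\{\varphi_i\}$ be an orthonormal basis of $S$, and fix a purification $|\Theta\rangle$ of $\Omega^B$. Choose purifications $|\theta_i\rangle$ of $\varphi_i^B$ with $|\langle\Theta|\theta_i\rangle|^2=F(\varphi_i^B,\Omega^B)$. By (5), the off-diagonal entries of their Gram matrix have modulus at most $\pi\delta/2$. Therefore
$$
\sum_iF(\varphi_i^B,\Omega^B)\le\Bigl\|\sum_i\theta_i\Bigr\|_\infty\le1+\tfrac\pi2\delta d\le3\delta d .
$$
Averaging over bases and using Markov's inequality, we find that at least half of all $\varphi$ satisfy $F(\varphi^B,\Omega^B)\le6\delta$. The hypothesis of Lemma 14 in the Appendix thus holds with $a=b=(6\delta)^{1/4}$.

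*A net.* Apply that lemma to a $\frac12$-net of the unit sphere of $\mathbb C^K$, with $\nu=\frac12$ and $r=\sqrt{6K/(c_1d)}$. We may assume $r\le1$, since otherwise the claim is trivial. Put $\kappa=2(a+r)$. We obtain a $K$-dimensional subspace $S'$, a $\frac12$-net of its unit sphere, and for each net point $|\xi\rangle$ a test $D_\xi$ with
$$
\|(1-D_\xi)|\xi\rangle\|\le\kappa,\qquad\|D_\xi|\psi\rangle\|\le\kappa\quad\text{for unit }|\psi\rangle\perp|\xi\rangle\text{ in }S'.
$$

*All states.* The net is too coarse for approximation, so we extend the tests linearly. Fix a unit vector $|\omega\rangle\in S$. Forgetfulness and Uhlmann's theorem provide unitaries $U_\xi$ on $B$ with $\|U_\xi|\xi\rangle-|\omega\rangle\|\le\sqrt{2\delta}\le\kappa$. The contractions $L_\xi=U_\xi D_\xi$ satisfy, for all unit $|\psi\rangle\in S'$,
$$
\|L_\xi|\psi\rangle-\langle\xi|\psi\rangle|\omega\rangle\|\le3\kappa,\qquad
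\|L_\xi^\dagger|\omega\rangle-|\xi\rangle\|\le2\kappa. \tag{6}
$$
By successive approximation, any unit $|\varphi\rangle\in S'$ can be written as $\sum_{j\ge0}s_j|\xi_j\rangle$, with net points $|\xi_j\rangle$ and $0\le s_j\le2^{-j}$. The operator $L=\sum_js_jL_{\xi_j}$ has norm at most $2$. It satisfies (6) with $\varphi$ in place of $\xi$ and both bounds doubled. Consequently
$$
\|L^\dagger L|\psi\rangle-\langle\varphi|\psi\rangle|\varphi\rangle\|\le16\kappa .
$$
Take $D=\{L^\dagger L>\frac12\}$ as the test for $\varphi$. Since $D\le4(L^\dagger L)^2$ and $1-D\le4(1-L^\dagger L)^2$, both errors are at most $(32\kappa)^2=O(\sqrt\delta+K/d)$. Lemma 3 completes the proof. ∎

**Proposition 6 (Both terms are necessary).**

1. *For all $x,\delta\in(0,1]$ there are arbitrarily large $\delta$-forgetful spaces $S$ in which every $\epsilon$-quantum-ID code of dimension at least $x|S|$ has $\epsilon\ge x/16$.*
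2. *For every $\delta\in(0,1]$ there are arbitrarily large $\delta$-forgetful spaces in which every $\epsilon$-quantum-ID code of dimension at least $1+512/\delta^2$ has $\epsilon\ge\sqrt\delta/5$.*

*Proof.* (1) Fix a large $m$. Let $U_1,\dots,U_m$ be independent Haar unitaries on $\mathbb C^d$, and put $\mathcal R(X)=\frac1m\sum_iU_iXU_i^\dagger$. With probability tending to one as $d\to\infty$,
$$
\Bigl\|\sum_ia_iU_i\Bigr\|_\infty\le3\|a\|_2,\qquad
\Bigl\|\sum_{i\ne j}a_{ij}U_i^\dagger U_j\Bigr\|_\infty\le4\|a\|_2,\qquad
|\operatorname{tr}X\mathcal R(X)|\le\frac{2\operatorname{tr}X^2}{\sqrt m}
$$
for all coefficients $a$ and all traceless Hermitian $X$. The first two bounds hold for free Haar unitaries, with constants $2$ and $3$, by Haagerup's inequality [12]. They pass to random matrices by strong convergence [13] and a finite net of coefficients, as in [14]. The third is Hastings' expander bound [15] for $(\mathcal R+\mathcal R^\dagger)/2$.

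Let $S$ be the input space of the channel $(\mathrm{id}+\mathcal R)/2$. Then $\psi^E$ is the Gram matrix of the vectors $|\psi\rangle/\sqrt2$ and $U_i|\psi\rangle/\sqrt{2m}$, and its diagonal does not depend on $\psi$. Off the diagonal, its first row and first column each have norm at most $3/(2\sqrt m)$, and the remaining block has Hilbert–Schmidt norm at most $2/m$. Hence $\delta(S)\le5/\sqrt m$.

Let $P$ project onto an $\epsilon$-code of dimension at least $xd$. The expander bound gives $\operatorname{tr}P\mathcal R(P)\ge(x-2/\sqrt m)\operatorname{tr}P$. Moreover, $\operatorname{tr}\varphi\mathcal R(\varphi)\le9/m$ for every $\varphi$. For large $m$, some code state $\varphi$ therefore satisfies $\operatorname{tr}P'\theta\ge x/2$, where $P'=P-\varphi$ and $\theta=\mathcal R(\varphi)$.

The test $D$ for this state obeys $P'DP'\le2\epsilon$ and $\operatorname{tr}\theta(1-D)\le2\epsilon$. Thus
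$$
\sqrt{x/2}\le\|P'\sqrt\theta\|_2\le\|P'D\|_\infty+\|(1-D)\sqrt\theta\|_2\le2\sqrt{2\epsilon}.
$$

(2) On the fermionic Fock space over $\mathbb C^d$, let $\omega_p$ be the state in which the modes are occupied independently with probability $p$. This description holds in every orthonormal basis of modes. The channel
$$
\mathcal F_p(|\varphi\rangle\langle\psi|)=a^\dagger(\varphi)\,\omega_p\,a(\psi)/(1-p)
$$
sends $\varphi$ to $\omega_p$ conditioned on the mode $\varphi$ being occupied. With $r=\sqrt\delta/2$, consider the channel
$$
\varphi\mapsto(1-r)\,\mathcal F_{r^2}(\varphi)\otimes\omega_r+r\,\omega_{r^2}\otimes\mathcal F_r(\varphi).
$$
Orthonormal inputs $\varphi_i$ have simultaneously diagonal outputs. Their densities relative to $\omega_{r^2}\otimes\omega_r$ are
$$
g_i=(1-r)n_i'/r^2+n_i,
$$
where the $n_i'$ and $n_i$ are independent Bernoulli variables with means $r^2$ and $r$. Hence $\sqrt{F(\varphi_1^B,\varphi_2^B)}=(\mathbb E\sqrt{g_1})^2\le4r^2$. By (5), the space is $\delta$-forgetful.

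Take an orthonormal basis of a code of dimension $K\ge1+32/r^4$, and let $\bar g$ be the average of $g_2,\dots,g_K$. Since $\mathbb Eg_i=1$ and $\mathbb Eg_i^2\le2/r^2$, we have $\mathbb E(1-\bar g)_+=\frac12\mathbb E|1-\bar g|\le r/8$. Therefore
$$
2\epsilon\ge\mathbb E\min(g_1,\bar g)\ge\mathbb En_1-r/8=\tfrac7{16}\sqrt\delta . \qquad\blacksquare
$$

## IV. One-shot quantum identification capacity

**Definition 7 (One-shot quantum-ID capacities).** Let $Q_{\rm ID}(\mathcal N;\epsilon_1,\epsilon_2)$ be the supremum of $\log|S|$ over $(\epsilon_1,\epsilon_2)$-quantum-ID codes for one use of $\mathcal N$. Its amortized version is
$$
Q_{\rm ID}^{\rm am}(\mathcal N;\epsilon_1,\epsilon_2)=\sup_C\bigl[Q_{\rm ID}(\mathcal N\otimes\mathrm{id}_C;\epsilon_1,\epsilon_2)-2\log|C|\bigr].
$$

By Lemma 3, the case $\epsilon_1=\epsilon_2$ is exactly the error criterion of [1].

**Definition 8 (Assisted codes).** Let $\Phi^{Q'Q}$ and $\Phi^{T'T}$ be maximally entangled states of Schmidt ranks $q$ and $t$. Here $Q'$ is a reference and Bob holds $T'$. Alice encodes $QT$ into the channel input, which results in a state $\rho^{Q'T'B}$. Bob measures $B$ alone, and either aborts or continues. Continuing has Kraus operator $0\le M\le1$ and is followed by a decoding channel $\mathcal D$ from $T'B$ to $Q$. This is a *$(q,t;\epsilon_1,\epsilon_2)$-assisted code* if
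$$
\operatorname{tr}[(1-\Phi^{Q'Q})\,\mathcal D(M\rho M)]\le\epsilon_1,\qquad1-\operatorname{tr}M\rho M\le\epsilon_2 .
$$
Let $Q_E(\mathcal N;\epsilon_1,\epsilon_2,g)$ be the supremum of $\log q$ over such codes with $\log t\le\log q+g$, or $-\infty$ if there are none. Let $C_E(\mathcal N;e)$ be the logarithm of the largest number of classical messages that one use of $\mathcal N$ can send with average error at most $e$, given a maximally entangled state of any rank.

**Theorem 9 (One-shot quantum identification capacity).** *There are absolute constants $c>0$ and $\Gamma_0$ such that the following hold for every channel $\mathcal N$, all $\epsilon_1,\epsilon_2\in[0,1]$ and all $0<\eta\le1/2$.*

*(a) A $(q,t;\epsilon_1,\epsilon_2)$-assisted code with $t\le\eta^3q/144$ yields an $(\epsilon_1+\eta,\epsilon_2+\eta)$-quantum-ID code of dimension at least $c\eta^6q^2$.*

*(b) An $(\epsilon_1,\epsilon_2)$-quantum-ID code of dimension at least $qt$ yields a $\bigl(q,t;\ \epsilon_1+2\sqrt{q/t},\ \epsilon_2+1/(qt)\bigr)$-assisted code.*

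*Moreover, put $\Gamma=6\log(1/\eta)+\Gamma_0$. If $\eta\le\min(\epsilon_1,\epsilon_2)$ and $\epsilon_1+\epsilon_2+\eta<1$, then*
$$
2Q_E(\mathcal N;\epsilon_1-\eta,\epsilon_2-\eta,-\Gamma)-\Gamma
\le Q_{\rm ID}(\mathcal N;\epsilon_1,\epsilon_2)
\le2Q_E(\mathcal N;\epsilon_1+\eta,\epsilon_2+\eta,\Gamma)+\Gamma, \tag{7}
$$
$$
C_E\Bigl(\mathcal N;\frac{\epsilon_1}{1-\epsilon_2}-\eta\Bigr)-\Gamma
\le Q_{\rm ID}^{\rm am}(\mathcal N;\epsilon_1,\epsilon_2)
\le C_E(\mathcal N;\epsilon_1+\epsilon_2+\eta)+\Gamma. \tag{8}
$$

**Remark.** Equation (7) is the one-shot form of (2). The father protocol [16] sends $\frac12I(R:B)$ qubits using $\frac12I(R:E)$ ebits, and the difference of these rates is $I(R\rangle B)$. So (2) is twice the best such qubit rate at which fewer ebits are consumed than qubits are sent.

Some margin in the entanglement constraint is unavoidable. A noiseless classical channel permits perfect teleportation with $t=q$, but it has no nontrivial quantum-ID code of small error [1]. Adding $\lceil2\Gamma\rceil$ noiseless qubits bridges the two constraints in (7).

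Because $\Gamma$ does not depend on the channel, (8) also shows that every sequence of channels $\mathcal N_n$ satisfies
$$
\lim_{\epsilon\to0}\liminf_{n\to\infty}\tfrac1nQ_{\rm ID}^{\rm am}(\mathcal N_n;\epsilon,\epsilon)
=\lim_{e\to0}\liminf_{n\to\infty}\tfrac1nC_E(\mathcal N_n;e).
$$

The idea of the proof is as follows. On a random subspace, identifying $\varphi$ amounts to distinguishing $\varphi^B$ from the single state $\Omega^B$. This is possible on the part of $\varphi$ where $B$ is effectively larger than $E$, and an assisted code with $t\ll q$ certifies that this part is large. In the other direction, Bob's tests combine into one operator on $RB$, which certifies that a decoder exists. Neither argument passes through forgetfulness, since that would lose the exact errors.

The first lemma adapts the Gram–Schmidt test introduced by Li [17].

**Lemma 10.** *Let $S\subseteq B\otimes E$ and $0<\eta\le1/2$. Let $0\le M\le1$ and $\sigma\ge M\Omega^BM$ act on $B$, and let $\tau\ge0$ act on $E$ with $\operatorname{tr}\tau\le\eta/2$. Put*
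$$
W=\{\sigma\otimes1-1\otimes\tau>0\},\qquad w=\operatorname{tr}M\Omega MW,\qquad\alpha=1-\operatorname{tr}M\Omega M .
$$
*Then $S$ contains a $(w+\eta,\alpha+\eta)$-quantum-ID code of dimension at least $c_2\eta^3|S|$, where $c_2>0$ is an absolute constant.*

*Proof.* Write $\tau=\sum_k\tau_k|k\rangle\langle k|$ with $\tau_1\le\tau_2\le\cdots$. The projectors $P_k=\{\sigma\le\tau_k\}$ increase with $k$, and $1-W=\sum_kP_k\otimes|k\rangle\langle k|$. For a unit vector $|\varphi\rangle\in S$ we can therefore write
$$
(1-W)M|\varphi\rangle=\sum_k|v_k\rangle|k\rangle,\qquad|v_k\rangle\in\operatorname{ran}P_k .
$$
Let $\Pi$ project onto the span of the $|v_k\rangle$, and orthonormalize these vectors in order. Step $k$ produces at most one new vector, and that vector lies in $\operatorname{ran}P_k$. Hence $\operatorname{tr}\sigma\Pi\le\sum_k\tau_k\le\eta/2$. The test $D=1-M(1-\Pi)M$ then satisfies
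$$
\operatorname{tr}\varphi^B(1-D)\le\|WM|\varphi\rangle\|^2,\qquad\operatorname{tr}\Omega^BD\le\alpha+\eta/2 .
$$
Let $d=|S|$. For Haar random $\varphi$, the quantity $\|WM|\varphi\rangle\|^2$ has mean $w$ and variance at most $w/d$. By Chebyshev's inequality, it is at most $(\sqrt w+d^{-1/2})^2$ for at least half of all $\varphi$.

If $c_2\eta^3d\le1$, a one-dimensional code suffices. Otherwise put $K=\lceil c_2\eta^3d\rceil$ and $r=\nu=\eta/20$. For small enough $c_2$ we have $d^{-1/2}\le r$ and $3K\ln(3/r)\le c_1r^2d$. So Lemma 14 applies to an $r$-net $X$ of the unit sphere of $\mathbb C^K$, with $a=\sqrt w+r$ and $b^2=\min(1,\alpha+\eta/2)$. Let $J$ be the resulting isometry.

Given a unit vector $z\in\mathbb C^K$, use the test of a net point $x$ with $\|z-x\|\le r$. Every unit $y\perp z$ has $|\langle x|y\rangle|\le r$. Therefore
$$
\|\sqrt{1-D_x}\,Jz\|\le\sqrt w+3r,\qquad\|\sqrt{D_x}\,Jy\|\le\frac{b+r}{1-r}+r\le b+4r .
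$$
Squaring gives the claimed errors. ∎

The second lemma assembles the tests of a code into one operator.

**Lemma 11.** *Let $S$ be an $(\epsilon_1,\epsilon_2)$-quantum-ID code of dimension $K$. There are tests $\Lambda$ on $RB$ and $\bar D$ on $B$ such that, with $Z=\Lambda-1\otimes\bar D$,*
$$
\langle\Psi|\Lambda|\Psi\rangle\ge1-\epsilon_1,\qquad\operatorname{tr}\Omega^B\bar D\le\epsilon_2+1/K,\qquad\operatorname{tr}_RZ^2\le1 .
$$

*Proof.* Draw $\varphi$ from a finitely supported distribution with the same first two moments as Haar measure. Such a distribution exists by Carathéodory's theorem. Put
$$
\Lambda=K\,\mathbb E[\bar\varphi^R\otimes D_\varphi],\qquad\bar D=\mathbb ED_\varphi,
$$
where $\bar\varphi$ is the complex conjugate of $\varphi$. Then $\Lambda$ is a test because $K\,\mathbb E\bar\varphi=1$. The first two inequalities follow from Definition 2, since $\langle\Psi|\Lambda|\Psi\rangle=\mathbb E\operatorname{tr}\varphi^BD_\varphi$.

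Let $\{H_k\}$ be an orthonormal basis of the traceless Hermitian operators on $R$. The real random variables $f_k=\sqrt{K(K+1)}\operatorname{tr}\bar\varphi H_k$ are orthonormal. With $D_k=\mathbb E[f_kD_\varphi]$ we have
$$
Z=\sqrt{\tfrac K{K+1}}\sum_kH_k\otimes D_k .
$$
Expanding $\mathbb E(D_\varphi-\sum_kf_kD_k)^2\ge0$ gives $\operatorname{tr}_RZ^2\le\sum_kD_k^2\le\mathbb ED_\varphi^2\le1$. ∎

*Proof (Direct part of Theorem 9).* For (a), both parties may discard surplus entanglement, so $t$ can be replaced by any multiple of itself. We may thus assume $\eta^3q/288\le t\le\eta^3q/144$.

Let $S$ be the image of $QT$, so that $R=Q'T'$, and put $|\tilde\Psi\rangle=M|\Psi\rangle$. The test $Y=(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi^{Q'Q})$ on $RB$ satisfies
$$
\|(1-Y)|\tilde\Psi\rangle\|^2\le\epsilon_1,\qquad\operatorname{tr}_RY=(t/q)\,1,
$$
where the second relation holds because $\mathcal D^\dagger$ is unital.

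Take $\sigma=\tilde\Psi^B$ and $\tau=\frac\eta4\tilde\Psi^E$, and write the Schmidt decomposition as $|\tilde\Psi\rangle=\sum_k\sqrt{\lambda_k}|u_k\rangle^{RB}|k\rangle^E$. Since $\lambda_k\{\sigma>\eta\lambda_k/4\}\le4\sigma/\eta$,
$$
\|WY|\tilde\Psi\rangle\|^2\le\frac4\eta\sum_k\langle u_k|Y\sigma Y|u_k\rangle\le\frac{4t}{\eta q}\le\frac{\eta^2}{36}.
$$
Hence $\sqrt w=\|W|\tilde\Psi\rangle\|\le\sqrt{\epsilon_1}+\eta/6$, and so $w\le\epsilon_1+\eta/2$. Also $\alpha\le\epsilon_2$. Lemma 10, with $\eta/2$ in place of $\eta$, gives a code of dimension at least $c_2\eta^3qt/8$. This proves (a), and with it the lower bound in (7).

For the lower bound in (8), put $e=\epsilon_1/(1-\epsilon_2)-\eta$. Take an entanglement-assisted code with $m$ messages and error at most $e$, and keep its best $q^2$ messages, where $q=\lfloor\sqrt m\rfloor\ge\sqrt m/2$. Teleportation turns it into a $(q,t;e,0)$-assisted code for some $t$. So $\mathcal N\otimes\mathrm{id}_C$ has a $(q|C|,t;e,0)$-assisted code.

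For large $|C|$, part (a) now yields an $(e+\eta/2,\eta/2)$-quantum-ID code of dimension at least $c(\eta/2)^6q^2|C|^2$. Replace each test $D$ by $1-\lambda(1-D)$, where $\lambda=(1-\epsilon_2)/(1-\eta/2)$. The errors become at most $\lambda(e+\eta/2)\le\epsilon_1$ and $1-\lambda(1-\eta/2)=\epsilon_2$. ∎

*Proof (Converse part of Theorem 9).* For (b), restrict the code to a subspace of dimension $qt$ and apply Lemma 11. Put $s=\sqrt{q/t}$ and
$$
M^2=1-\frac{\bar D}{1+s},\qquad Z'=\frac{M^{-1}ZM^{-1}}{1+s},\qquad\tilde\rho=M\Psi^{RB}M .
$$
The abort probability is at most $\epsilon_2+1/(qt)$. We have
$$
1-Z'=\frac{M^{-1}(1+s-\Lambda)M^{-1}}{1+s}\ge0 .
$$
So $Y=Z'_+$ is a test with $(1-Y)^2\le1-Z'$ and $Y^2\le Z'^2$. Using $M^{-2}\le(1+s)/s$, we obtain
$$
\operatorname{tr}\tilde\rho(1-Y)^2\le\epsilon_1+s,\qquad
\operatorname{tr}(1\otimes\tilde\rho^B)Y^2\le\frac{\operatorname{tr}(1\otimes\Omega^B)ZM^{-2}Z}{(1+s)^2}\le\frac1s .
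$$
Lemma 15 in the Appendix supplies a unitary on $R$ and a decoder with undetected error at most $\epsilon_1+s+q/(ts)=\epsilon_1+2\sqrt{q/t}$. Alice implements the unitary by applying its transpose to $QT$ before encoding. This proves (b).

For the upper bound in (7), let the code have dimension $K$. Put $m=\lceil4/\eta^2\rceil$, $q=\lfloor\sqrt{K/m}\rfloor$ and $t=mq$. If $q=0$, the bound is trivial. Otherwise $K\le4mq^2$, and (b) increases each error by at most $\eta$.

For the upper bound in (8), take a code of dimension $K$ for $\mathcal N\otimes\mathrm{id}_C$. Let $q$ be the largest integer with $q^2\le\eta^3K/(288|C|^2)$. Again we may assume $q\ge1$. Put $t=\lfloor K/q\rfloor$ and restrict the code to dimension $qt\ge K/2$. Then
$$
\frac1{qt}\le\frac\eta4,\qquad\frac qt\le\frac{\eta^3}{144|C|^2}.
$$
Apply Lemma 11 with receiver $BC$. The test $Y_0=Z_+$ satisfies $\|(1-Y_0)|\Psi\rangle\|^2\le1-\langle\Psi|Z|\Psi\rangle\le e_0$, where $e_0=\epsilon_1+\epsilon_2+\eta/4$.

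To remove $C$, put $H=|C|\operatorname{tr}_CY_0^2$. Averaging over the Weyl operators on $C$ shows that $Y_0^2\le H\otimes1^C$, and Lemma 11 gives $\operatorname{tr}_RH\le|C|^2$. The projector $Y=\{H>\eta^2/36\}$ on $RB$ thus obeys
$$
\|(1-Y)Y_0\|_\infty\le\eta/6,\qquad\operatorname{tr}_RY\le36|C|^2/\eta^2 .
$$
Let Alice discard $C$, and apply Lemma 15 to $\Psi^{RB}$ and $Y$. The result is an assisted code for $\mathcal N$ that never aborts and has error at most
$$
(\sqrt{e_0}+\eta/6)^2+\eta/4\le\epsilon_1+\epsilon_2+\eta .
$$
Superdense coding through it sends $q^2\ge\eta^3K/(1152|C|^2)$ messages with the same error. ∎

## V. Second-order rates

For an input purified by $R$, with output state $\rho^{RB}$, the mutual information variance is
$$
V=\operatorname{tr}\rho^{RB}\bigl(\log\rho^{RB}-\log(\rho^R\otimes\rho^B)-I(R:B)\bigr)^2 .
$$
Call an input *optimal* if $I(R:B)=C_E(\mathcal N)$. Let $V_e$ be the minimum of $V$ over optimal inputs if $e<1/2$, and the maximum otherwise. With $z_e$ the $e$-quantile of the standard normal distribution, put
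$$
G_n(e)=nC_E(\mathcal N)+\sqrt{nV_e}\,z_e .
$$
Datta, Tomamichel and Wilde [7] conjectured the following converse and proved it for covariant channels. The general case is proved in [8].

**Theorem 12 (Entanglement-assisted converse [7], [8]).** *Fix $\mathcal N$ and $e\in(0,1)$. A code for $\mathcal N^{\otimes n}$ with arbitrary shared entanglement and average error at most $e$ sends at most $G_n(e)+o(\sqrt n)$ bits.*

**Theorem 13 (Second-order quantum identification).** *Fix a channel $\mathcal N$ and $\epsilon_1\in(0,1)$, and write $Q_n=Q_{\rm ID}^{\rm am}(\mathcal N^{\otimes n};\epsilon_1,\epsilon_2)$.*

1. *If $\epsilon_2=\epsilon_2(n)\to0$ and $\epsilon_2(n)\ge1/n$, then $Q_n=G_n(\epsilon_1)+o(\sqrt n)$.*
2. *If $\epsilon_2\in(0,1-\epsilon_1)$ is fixed, then*
$$
G_n\Bigl(\frac{\epsilon_1}{1-\epsilon_2}\Bigr)-o(\sqrt n)\le Q_n\le G_n(\epsilon_1+\epsilon_2)+o(\sqrt n).
$$
3. *For the qubit erasure channel with erasure probability $p\in(0,1)$, the upper bound in part 2 is attained. In particular, under criterion (1) with $0<\epsilon<1/2$,*
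$$
Q_n=2(1-p)n+2\sqrt{p(1-p)n}\;z_{2\epsilon}+o(\sqrt n).
$$

*If every optimal input has $I(R\rangle B)>0$, these statements also hold without amortization. This includes the erasure channel with $p<1/2$.*

*Proof.* The upper bounds follow from (8) and Theorem 12 by letting $n\to\infty$ and then $\eta\to0$, because $\sqrt{V_e}\,z_e$ is continuous in $e$. In part 1, first enlarge $\epsilon_2$ to $\eta$.

For the lower bounds, let $e^*$ be $\epsilon_1$, $\epsilon_1/(1-\epsilon_2)$ or $\epsilon_1+\epsilon_2$ in the three parts, respectively. Choose an optimal input with variance $V_{e^*}$, and let $|\rho\rangle^{RBE}$ be its dilated output. Restrict each system to the support of its marginal.

The observables $h_X=-\log(\rho^X)^{\otimes n}$, for $X=R,B,E$, commute. Measured on $|\rho\rangle^{\otimes n}$, the quantity $\imath=h_R+h_B-h_E$ is a sum of $n$ i.i.d. variables. They have mean $C_E(\mathcal N)$ and variance $V_{e^*}$, because $\log\rho^{RB}|\rho\rangle=\log\rho^E|\rho\rangle$. Fix $\xi>0$ and put $\ell=G_n(e^*)-\xi\sqrt n$. By the central limit theorem, $\lim_n\Pr[\imath<\ell]<e^*$. If the variance vanishes, this probability is zero.

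Measure also the type of $R^n$ in an eigenbasis of $\rho^R$, which determines $h_R$. Put $N=n(n+1)^{|A|}$. Types of probability below $1/N$ have total probability at most $1/n$. So there is a constant $e<e^*$ such that, for all large $n$, some type of probability at least $1/N$ satisfies
$$
\Pr[\imath<\ell\mid\text{type}]\le e .
$$
Conditioned on this type, the state of $B^nE^n$ is maximally mixed on the image $S_0$ of an input type subspace. We have $\log|S_0|\ge h_R-\log N$, and the marginal on $B^n$ is at most $N(\rho^B)^{\otimes n}$.

Put $u=\lfloor\ell-h_R-\log(2nN)\rfloor$. Let $S=S_0\otimes C\otimes E'$, where Alice sends $C$ noiselessly and discards $E'$, with
$$
|C|=2^{\max(-u,0)},\qquad|E'|=2^{\max(u,0)} .
$$
Apply Lemma 10 with $\eta=1/n$ and
$$
\sigma=N(\rho^B)^{\otimes n}\otimes\frac{1^C}{|C|},\qquad\tau=\frac1{2n}(\rho^E)^{\otimes n}\otimes\frac{1^{E'}}{|E'|}.
$$
The projector $W$ describes the event $h_B-h_E<u+\log(2nN)$, which implies $\imath<\ell$.

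In parts 1 and 2, take $M^2=(1-\epsilon_2+1/n)\,1$. The errors are then at most $(1-\epsilon_2)e+2/n$ and $\epsilon_2$, and the first is below $\epsilon_1$ for large $n$.

In part 3 the optimal input is maximally mixed, and $\imath$ is twice the number of unerased qubits. Thus $V=4p(1-p)$, and the event $\imath<\ell$ is given by a projector $P$ on $B^n$ that commutes with $\sigma$. Take $M^2=1-(\epsilon_2/e^*)P$. Then $w\le\epsilon_1e/e^*$ and $\alpha\le\epsilon_2e/e^*$, so the errors are again admissible for large $n$.

In every case the dimension $K$ of the code satisfies
$$
\log K-2\log|C|\ge\log|S_0|+u-O(\log n)\ge\ell-O(\log n).
$$
Since $\xi$ was arbitrary, the lower bounds follow.

Finally, by Hoeffding's inequality, a type of probability at least $1/N$ has $h_R=nH(R)+o(n)$. Hence $u=nI(R\rangle B)+o(n)$. If the coherent information is positive, $C$ is therefore trivial for large $n$. ∎

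## VI. Conclusion and open questions

Quantum identification is equivalent to entanglement-assisted transmission that consumes about one ebit per qubit. The equivalence holds for a single channel use and preserves both errors up to $\eta$, at a cost of $O(\log1/\eta)$ qubits and ebits. Forgetfulness is a coarser description. It guarantees identification only on a subspace, and in general only with error of order $\sqrt\delta$.

For fixed $\epsilon_2>0$, Theorem 13 leaves a gap in the second-order term of a general channel. Theorem 9 suggests that the answer depends on how well Bob can recognize a coming decoding failure from the channel output alone. For the erasure channel he can do so perfectly. We do not know the answer for the depolarizing channel. The unamortized second-order term also remains open when the constraint in (2) is active.

## Appendix

The first lemma is a variant of Milman's random subspace argument, which was applied to quantum states in [2] and [18]. We use two standard facts [19, Ch. 5].

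- For $0<\nu\le1$, the unit sphere of $\mathbb C^K$ has a $\nu$-net with at most $(3/\nu)^{2K}$ points.
- A 1-Lipschitz function on the unit sphere of $\mathbb C^d$ exceeds its mean, or its median, by more than $r$ with probability at most $2e^{-c_0r^2d}$, where $c_0>0$ is absolute.

**Lemma 14.** *There is an absolute constant $c_1>0$ with the following property. Let $S\subseteq B\otimes E$ have dimension $d$. Suppose that for at least half of its pure states $\varphi$, in Haar measure, there is a test $D$ with*
$$
\operatorname{tr}\varphi^B(1-D)\le a^2,\qquad\operatorname{tr}\Omega^BD\le b^2 .
$$
*Let $X$ be a finite nonempty set of unit vectors in $\mathbb C^K$, and let $0<r\le1$ and $0<\nu\le1/2$ satisfy $\ln|X|+K\ln(3/\nu)\le c_1r^2d$. Then there are an isometry $J:\mathbb C^K\to S$ and tests $D_x$ on $B$ such that, for all $x\in X$ and all unit $y\perp x$,*
$$
\|\sqrt{1-D_x}\,Jx\|\le a+r,\qquad\|\sqrt{D_x}\,Jy\|\le\frac{b+r}{1-\nu}.
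$$

*Proof.* We may assume $b\le1$. For small $c_1$, the hypothesis forces $d\ge\max(K,2/r)$. Choose $J$ at random from the unitarily invariant measure. The function
$$
f(|\varphi\rangle)=\min\bigl\{\|\sqrt{1-D}\,|\varphi\rangle\|:\ D\text{ a test},\ \operatorname{tr}\Omega^BD\le b^2\bigr\}
$$
is 1-Lipschitz and has a median at most $a$. So for each $x$, we have $f(Jx)\le a+r$ except with probability $2e^{-c_0r^2d}$.

Condition on $Jx$, and let $D_x$ attain the minimum. For a unit $y\perp x$, the vector $Jy$ is uniform on the unit sphere orthogonal to $Jx$. The mean of $\|\sqrt{D_x}\,Jy\|$ is therefore at most $b\sqrt{d/(d-1)}\le b+r/2$. This norm exceeds $b+r$ with probability at most $2e^{-c_0r^2d/8}$.

Take a union bound over $x\in X$ and over $y$ in a $\nu$-net of the unit sphere of $x^\perp$. The total failure probability is at most $4|X|(3/\nu)^{2K}e^{-c_0r^2d/8}$, which is less than one for small $c_1$. Finally, the norm of a linear map is at most $(1-\nu)^{-1}$ times its maximum on a $\nu$-net. ∎

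The second lemma analyzes the Petz decoder through the collision relative entropy, following Beigi, Datta and Leditzky [20].

**Lemma 15.** *Let $R=Q'T'$ with $|Q'|=q$ and $|T'|=t$. Let $\tilde\rho\ge0$ and $Y=Y^\dagger$ act on $RB$. There are a unitary $U$ on $R$ and a channel $\mathcal D$ from $T'B$ to $Q$ such that*
$$
\operatorname{tr}[(1-\Phi^{Q'Q})\,\mathcal D(U\tilde\rho U^\dagger)]
\le\operatorname{tr}\tilde\rho(1-Y)^2+\frac qt\operatorname{tr}(1^R\otimes\tilde\rho^B)Y^2 .
$$

*Proof.* Assume $q\ge2$, since otherwise the left side vanishes. For a unitary $U$ put $\theta=U\tilde\rho U^\dagger$, $Y_U=UYU^\dagger$ and $\sigma=1^{Q'}\otimes\theta^{T'B}$.

The operator $X=\sigma^{-1/2}\theta\sigma^{-1/2}$, with inverses taken on the support, is positive and has $\operatorname{tr}_{Q'}X\le1$. By the Choi correspondence, there is a channel $\mathcal D$ with $(\mathrm{id}\otimes\mathcal D^\dagger)(\Phi)\ge X/q$. Two applications of the Cauchy–Schwarz inequality give
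$$
\begin{aligned}
\operatorname{tr}\Phi\,\mathcal D(\theta)&\ge\tfrac1q\|\sigma^{-1/4}\theta\sigma^{-1/4}\|_2^2\\
&\ge2\operatorname{tr}\theta Y_U-q\|\sigma^{1/4}Y_U\sigma^{1/4}\|_2^2\\
&\ge2\operatorname{tr}\tilde\rho Y-q\operatorname{tr}U^\dagger\sigma U\,Y^2 .
\end{aligned}
$$
The map that replaces $Q'$ by the maximally mixed state is a projection of rank $t^2$ on the operators of $R$. Its Haar twirl is therefore the depolarizing channel that keeps its input with weight $(t^2-1)/(q^2t^2-1)\le q^{-2}$. Consequently
$$
q\,\mathbb E_U[U^\dagger\sigma U]\le\tilde\rho+\frac qt\,1^R\otimes\tilde\rho^B .
$$
Average the previous inequality over $U$ and subtract it from $\operatorname{tr}\tilde\rho$. The claimed bound holds on average, and hence for some $U$. ∎
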